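# Generating Sequences from HMMs with Nonparametric Emissions: How Many Triples Is One Sequence Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kandasamy, Al-Shedivat and Xing estimate the law of $t$ observations of a hidden Markov model with $\beta$-Hölder emissions from about $(t/\epsilon)^{2+3/\beta}$ independent triples. We determine how many triples are needed for a weaker task: to output one sequence whose law, averaged over the training data, is within $\epsilon$ of the truth. Under their assumptions, with at least four states and fixed conditioning, the answer is $\Theta((t/\epsilon)^{2+1/\beta})$. Near *every* stationary full-rank model with at least two states and positive transitions and emissions, it is $\Theta(t+(t/\epsilon^2)^{1/(2\beta)})$. Near such a model, $O(t)$ triples can replace one sequence of length $t$ exactly when $\beta\ge1/2$. We also find the rates between these regimes, up to one logarithm. The lower bounds come from the nonnegativity of probabilities, and the upper bound turns spectral identities into Bernoulli factories.

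## 1 Introduction

Spectral algorithms learn a hidden Markov model (HMM) from independent triples of consecutive observations, and then describe sequences of any length [2]. Kandasamy, Al-Shedivat and Xing [1] carried this over to emission densities known only to be $\beta$-Hölder. For a fixed number of states and fixed conditioning, their theorem gives $L^1$ error $\epsilon$ for the density of $t$ observations from about $(t/\epsilon)^{2+3/\beta}$ triples. They suggest that this may be optimal, but prove no lower bound.

To see how far such a guarantee can be pushed, we weaken the goal. A *sampler* reads $N$ triples and outputs one sequence of length $t$. We require only that the law of this sequence, averaged over the triples, be within $\epsilon$ of the truth. Let $N^*$ be the least $N$ for which this is possible. In Le Cam's terms [6], $N^*$ triples can replace one long sequence, up to $\epsilon$, in every bounded decision problem.

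An estimator with expected $L^1$ error $\epsilon/2$ gives a sampler: clip it at zero, normalise and draw. So lower bounds on $N^*$ apply to all estimators. Estimation lower bounds do not apply to samplers, which need not learn anything. For $t=3$, one triple is enough.

The results are as follows.

1. Under the assumptions of [1], with at least four states, $N^*\asymp(t/\epsilon)^{2+1/\beta}$. The exponent in [1] cannot be lowered below $2+1/\beta$, even for generating a single sequence.
2. Near every positive stationary HMM of full rank, $N^*\asymp t+(t/\epsilon^2)^{1/(2\beta)}$. For instance, the best error for four observations is of order $N^{-\beta}$, and the longest sequence obtainable at fixed accuracy has length of order $N^{\min(1,2\beta)}$.
3. A single bound interpolates between these cases as the smallest probability in the model tends to zero. It is tight up to one logarithm.

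**Related Work:** De Castro, Gassiat and Lacour [3] and Lehéricy [4] estimate the emissions at the one-dimensional rate $N^{-\beta/(2\beta+1)}$, up to logarithms. That exponent is therefore known for estimation. For positive HMMs it corresponds to $(t/\epsilon^2)^{1+1/(2\beta)}$ triples, polynomially more than our sampler needs. Abraham, Gassiat and Naulet [5] prove sharp estimation bounds for nearly degenerate two-state models.

The closest sampling problem is sample amplification [7, 8], which compares $n$ with $n+k$ independent observations in Le Cam's sense and can also be easier than learning. Obstructions to nonnegative unbiased estimation go back to Rosenblatt [9]; see also Jacob and Thiery [10]. We know of no earlier rates for the deficiency of short HMM sequences relative to a long one.

Our sampler uses Bernoulli factories [11–13], rejection sampling with simulated coins [14], the two-coin form of Barker's rule [15], and identification by simultaneous diagonalisation [16, 17]. Its analysis borrows predictable weights from betting arguments [18] and the recursion for parking on a tree [19]. The lower bounds use the classical hypercube of bumps and a test function in the style of Stein's method.

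## 2 A Pocket-sized Review of Bernoulli Factories

A *flip* is a $\pm1$-valued random variable. A *source* is an i.i.d. sequence in $[-1,1]$. Random rounding turns any variable in $[-1,1]$ into a flip with the same mean. A procedure is *cheap* if the number $\tau$ of inputs it reads satisfies $\mathbb E e^{c\tau}\le2$ for a constant $c>0$.

**Lemma 1.** *Let $F$ be real analytic near $z_0\in[-1,1]^d$. There are a neighbourhood $V$ of $z_0$ and a cheap procedure which, given independent sources with means $z\in V$, returns a bounded variable with mean $F(z)$. The constants are uniform over $V$.*

**Lemma 2.** *Given $r>0$ and independent flips of mean $\mu\in[r,1/2]$, one can produce a Bernoulli$(\mu)$ variable from $\tau$ flips, where $\mathbb E e^{u\tau}\le1+Cu/r$ for $0\le u\le cr^2$. Here $c$ and $C$ are absolute.*

Lemma 1 is a local multivariate form of a theorem of Nacu and Peres [12]. An expected cost of $O(1/r)$ in Lemma 2 is due to Huber [13]; we also need the exponential moment. Appendix A proves both lemmas.

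## 3 Nonparametric HMMs and the Sampling Problem

**Notation:** An HMM $\theta=(\pi,T,O)$ has hidden states $h_s\in[m]$ and observations $x_s\in[0,1]$. Its initial law is $\pi$, its transitions are $T(i,j)=\mathbb P(h_{s+1}=i\mid h_s=j)$, and its emission densities are $O_j$. We write $p_\theta^t$ for the law of $x_{1:t}$, and $\sigma_m(P_{21})$ for the $m$th singular value of the density of $(x_2,x_1)$. For laws, $\|\cdot\|_1$ is twice the total variation distance.

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. We use the standard Hölder norm $\|f\|_\beta$, which controls the derivatives up to order $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder seminorm of the last one. Constants $c,C$ may change between lines. They never depend on $t$, $\epsilon$ or the floor $\rho$ below.

**The model class:** $\Theta_\rho$ consists of the $m$-state HMMs with
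$$\|O_j\|_\beta\le L,\qquad \sigma_m(P_{21})\ge\sigma>0,\qquad \pi_j,\ T(i,j),\ O_j(x)\ge\rho .$$
The class $\Theta_0$ is the setting of [1] with fixed conditioning. For a class $\Theta$, let $N^*(\Theta,t,\epsilon)$ be the least $N$ for which some randomised map from $N$ independent triples to a sequence $\tilde x$ satisfies
$$\sup_{\theta\in\Theta}\|\mathrm{Law}_\theta(\tilde x)-p_\theta^t\|_1\le\epsilon .$$

**Observable charts:** Cut $[0,1]$ into $D$ equal cells, and let $Z(x)$ be the cell of $x$. Let $z(\theta)\in[0,1]^{D^3}$ be the law of $(Z(x_1),Z(x_2),Z(x_3))$. Let $f_d(x)$ be the density of $x_1$ jointly with the event $Z(x_2)=d$. Note that $\|f_d\|_\beta\le L$.

**Lemma 3.** *There are a constant $D$ and a compact set $\mathcal Z\supset z(\Theta_0)$ with the following property. Each point of $\mathcal Z$ has a neighbourhood, called a chart, carrying real analytic maps $\pi(z),T(z),\Gamma(z)$. If $\theta\in\Theta_0$ and $z=z(\theta)$ lies in the chart, then after relabelling the states,*
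$$\pi=\pi(z),\qquad T=T(z),\qquad O_j=\sum_d\Gamma_{jd}(z)f_d .$$

## 4 Generating Sequences from Triples

Put
$$\bar\rho=\rho+\frac\epsilon t,\qquad \nu=\left(\frac{t^2}{\epsilon^2(1+t\rho)}\right)^{1/(2\beta)},\qquad \alpha=\frac{\epsilon}{32mt}.$$
Let $n=2^J$ be the least power of two above $\max(C_*\nu,\,t\bar\rho)$, where $C_*$ is a large constant.

### 4.1 Local Flips

A dyadic interval has *level* $\ell\in\{0,\dots,J\}$ if its length is $2^\ell/n$. Let $\Pi_\ell$ be the $L^2$ projection onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on these intervals. Its kernel satisfies $|\mathcal K_\ell|\le Cn/2^\ell$, and Taylor's theorem gives
$$\|\Pi_\ell f-f\|_\infty\le C\|f\|_\beta(2^\ell/n)^\beta. \tag{1}$$

Take a Poisson$(n/2^\ell)$ number of triples and sort them by the level-$\ell$ interval containing their first coordinate. This gives each interval an independent *packet*.

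**Lemma 4.** *Fix a small constant $c_0$. Given $x$, $d$ and a packet of the level-$\ell$ interval $I\ni x$, a procedure either discards the packet, with probability at most $1/2$, or returns a flip. A returned flip has mean*
$$\mu_\ell(x,d)=\tanh\big(c_0\Pi_\ell f_d(x)\big).$$

### 4.2 The Sampling Algorithm

By Lemma 3, $c_0\Pi_0O_j(x)=\sum_d\Gamma_{jd}(z)\operatorname{artanh}\mu_0(x,d)$. This is an analytic function of $z$ and of the small vector $\mu_0(x,\cdot)$.

Shrink each chart until Lemma 1 applies to these functions and to the entries of $\pi,T,\Gamma$. Keep finitely many charts that cover $\mathcal Z$. Then choose $c_0$ so small that $\mu_0(x,\cdot)$ is always in the range allowed by Lemma 1, and $|\mu_\ell|\le1/2$.

Call $\pi_j+\alpha$, $T(i,j)+\alpha$ and $\Pi_0O_j(x)+\alpha$ the *weights*. Since $n^{-\beta}\le C_*^{-\beta}\bar\rho$, every weight is at least $c\bar\rho$ by (1). Hence, for a constant $B$, Lemma 1 gives for each weight $g$ a cheap flip of mean $g/B\in[c\bar\rho,1/2]$.

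> **Algorithm 1.**
>
> 1. Estimate $z(\theta)$ from $C\log(1/\epsilon)$ triples and choose a chart.
> 2. Give each interval of level $\ell$ a stock of $q_\ell=\lceil C(\ell+1)/\bar\rho^2\rceil$ packets.
> 3. Draw $h_1,x_1,\dots,h_t,x_t$ in turn, in proportion to their weights. For each draw, propose uniformly and accept with probability $g/B$. The acceptance coin comes from Lemma 2, fed with flips from Lemma 1.
> 4. When Lemma 1 needs a coordinate of $z$, use the corresponding indicator of a fresh triple.
> 5. When it needs a flip of mean $\mu_0(x,d)$, apply Lemma 4 to an unused packet from the shortest interval containing $x$ that still has one. Repeat after a discard. If no packet remains, return a fair flip.

The sampler outputs a fixed sequence if it exceeds its budget of triples or fails to stop.

## 5 Analysis

The first theorem treats the class of [1] and its subclasses with a floor.

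**Theorem 5.**

*(a) For all $t\ge1$, $\epsilon\le1/2$ and $\rho\in[0,1/m]$,*
$$N^*(\Theta_\rho,t,\epsilon)\le C\left(\frac t{\bar\rho}+\frac{\nu}{\bar\rho^2}\right).$$

*(b) Let $m\ge4$ and $t\ge4$. Let $L$ be large enough, and $\sigma,\rho,\epsilon$ small enough, in terms of $m$ and $\beta$. Then*
$$N^*(\Theta_\rho,t,\epsilon)\ge c\left(\frac t{\bar\rho}+\frac{\nu}{\bar\rho^2\min\{1/\bar\rho,\ \log(t/\epsilon)\}}\right).$$

*(c) Under the hypotheses of (b), if $\rho\le\epsilon/t$, then $N^*(\Theta_\rho,t,\epsilon)\asymp(t/\epsilon)^{2+1/\beta}$.*

*The constants depend only on $m,\beta,L,\sigma$.*

The second theorem gives the rate around each individual positive model.

**Theorem 6.** *Let $\theta^0$ be any stationary HMM with $m\ge2$ states. Assume that its transition matrix is invertible with positive entries, and that its emissions are positive, linearly independent and $\beta$-Hölder. Let $\mathcal N$ contain the HMMs within $\eta$ of $\theta^0$, entrywise for $\pi,T$ and in $\|\cdot\|_\beta$ for the emissions. For every small enough $\eta>0$, all $t\ge4$ and all small enough $\epsilon$,*
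$$N^*(\mathcal N,t,\epsilon)\asymp t+\left(\frac t{\epsilon^2}\right)^{1/(2\beta)}.$$
*The constants and the threshold for $\epsilon$ depend only on $\theta^0,\eta,\beta$. The lower bound holds even if $\pi$ and $T$ are known.*

A sampler is an estimator whose values are probability laws, and its error is the bias of that estimator. If negative values are allowed, the price of smoothness disappears.

**Proposition 7.** *From $C(t+\log(1/\epsilon))$ triples one can form a signed function $\hat p$ with $\|\mathbb E_\theta\hat p-p_\theta^t\|_1\le\epsilon$ for all $\theta\in\Theta_0$.*

**Synopsis:** The two extreme regimes compare as follows, up to constants.

| | Best error for fixed $t\ge4$ | Longest sequence for fixed small $\epsilon$ |
|---|---|---|
| The class $\Theta_0$ of [1] | $N^{-\beta/(2\beta+1)}$ | $N^{\beta/(2\beta+1)}$ |
| Near a model of Theorem 6 | $N^{-\beta}$ | $N^{\min(1,2\beta)}$ |

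The estimator of [1] can be negative, and clipping it does not harm its risk bound. Proposition 7 shows that for the bias, the requirement to output a probability law accounts for the whole nonparametric cost.

### 5.1 Hard Families

We perturb the emissions in a direction that can only lower the density of a triple, but raises the density of some sequences of length four.

**Definition 8.** Take a stationary HMM $(\pi,T,O^0)$, a vector $v\in[-1,1]^m$, and an interval $R$ with $|R|\ge1/K$. Take also a position $s_*\le4$, and intervals $A_s$ disjoint from $R$ for the other three positions. Let $\mathcal A$ be the event that $x_s\in A_s$ at those positions. Consider the HMMs with emissions
$$O_j=O_j^0+av_j\xi,$$
where $0\le a\le r$, $\xi$ is supported in $R$, $|\xi|\le1$, $\int\xi=0$ and $\|a\xi\|_\beta\le1/K$. They form an *$(r,K)$-hard family* if the following hold.

- **(H1)** $2r\le O_j^0\le K$ and $\max_RO_j^0\le K\min_RO_j^0$.
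- **(H2)** For any member and any $s\le3$, write the density of a triple as $\sum_jw_jO_j(x_s)$. Here $w_j$ is the joint density of $\{h_s=j\}$ and the other two observations. Then $\sum_jw_jv_j\le0$. Also, the density of the triple is at least $1/K$ when $x_s\in R$.
- **(H3)** $\mathbb P(\mathcal A,\ x_{s_*}\in R\mid h_1=j)\le Kr$ for all $j$.
- **(H4)** $\mathbb E[v_{h_{s_*}}\mathbf 1_{\mathcal A}]\ge1/K$.

The quantities in (H3) and (H4) are the same for all members. Increasing $K$ preserves all the conditions.

**Lemma 9.** *(a) Each neighbourhood $\mathcal N$ in Theorem 6 contains a hard family.*

*(b) For $m\ge4$, $L$ large and $\sigma$ small, there is $K$ such that $\Theta_r$ contains an $(r,K)$-hard family for every small enough $r$.*

**Lemma 10.** *There are $C_0\ge1$ and $\epsilon_0,c>0$, depending only on $K,m,\beta$, with the following property. Let $t\ge4$, $\epsilon\le\epsilon_0$ and $\kappa:=tr\ge C_0\epsilon$. If a sampler using $N$ triples has error at most $\epsilon$ on an $(r,K)$-hard family, then:*

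*(A) $N\ge ct/r$ if $\kappa\ge1$;*

*(B) $\displaystyle N\ge c\left(\frac{t}{\epsilon\sqrt{1+\kappa}}\right)^{1/\beta}\max\left\{\frac1r,\ \frac1{r^2\log(t/\epsilon)}\right\}$;*

*(C) $N\ge cr^{-2-1/\beta}$ if $\kappa=C_0\epsilon$.*

### 5.2 The Cost of Running Out of Packets

Fix a correct chart and allow unlimited triples. The *transcript* of a run records its proposals, auxiliary randomness, fresh triples, discards and returned flips. Let $\mathbb P$ be its law. Let $\mathbb Q$ be the law obtained by giving every flip returned in step 5 the mean $\mu_0(x,d)$, with all other conditional laws unchanged.

**Lemma 11.** $\|\mathbb P-\mathbb Q\|_1\le C\min\{t,\sqrt{t/\bar\rho}\}\,n^{-\beta}$.

**A note on the proofs:** Place many narrow bumps with random signs in $R$. By (H2), a data point in a bump is never evidence that its sign is positive. The only such evidence is the absence of points, which is weak when bumps outnumber triples. By (H4), a true long sequence favours positive bumps in certain contexts, and a sampler cannot imitate this. Lemma 9(a) holds at every model because a fourth observation always pushes some posterior beyond the range that triples can reach.

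## 6 Conclusion

We found, up to constants, how many triples can replace one long sequence, both under the assumptions of [1] and near every positive stationary model of full rank.

Three questions remain open. For intermediate floors, the bounds of Theorem 5 differ by a factor of up to $\min\{1/\bar\rho,\log(t/\epsilon)\}$. The lower bounds of that theorem need four states. Finally, our constants come partly from compactness, so we do not determine their dependence on $m$ and $\sigma$.

## A Some Results on Bernoulli Factories

**Lemma 12.** *Let $0<b\le1/2$, and let $W_k\in[-2,2]$ be i.i.d. with mean $\mu\in[-b,b]$. A cheap procedure, with constant depending only on $b$, returns a convex combination $\bar W$ of the $W_k$ with $\mathbb E\bar W=\mu$ and $|\bar W|\le4b$.*

*Proof.* Define
$$D_0^\pm=2b,\qquad w_k=\tfrac b{36}\min(D_{k-1}^+,D_{k-1}^-),\qquad D_k^\pm=D_{k-1}^\pm+w_k(2b\pm W_k).$$
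The variables $2b\pm W_k$ are bounded by $3$ and have mean at least $b$. In particular $D_k^\pm>0$.

Use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. With $u=w_k/D_{k-1}^\pm\le b/36$, it gives
$$\mathbb E[D_{k-1}^\pm/D_k^\pm\mid\text{past}]\le1-ub+18u^2\le1-ub/2 .$$
For the smaller of $D_{k-1}^\pm$ we have $u=b/36$. So $\Phi_k=1/D_k^++1/D_k^-$ satisfies $\mathbb E\Phi_k\le b^{-1}(1-b^2/144)^k$.

Stop at the first $\tau$ with $\sum_{k\le\tau}w_k\ge1$. If $\tau>k$, then $D_k^++D_k^-\le8b$, so $\Phi_k\ge1/(2b)$. Hence $\mathbb P(\tau>k)\le2(1-b^2/144)^k$.

Reduce the last weight so that the weights sum to one, and return $\bar W=\sum_{k\le\tau} w_kW_k$. The weights are predictable, so $\mathbb E\bar W=\mu$. The final values $D^\pm_\tau=4b\pm\bar W$ are still positive. ∎

**Proof of Lemma 1.** Write $F(z)=\sum_{\mathbf k}c_{\mathbf k}(z-z_0)^{\mathbf k}$, and choose $b\le1/2$ with $\sum|c_{\mathbf k}|(8b)^{|\mathbf k|}<\infty$. Let $V=\{\|z-z_0\|_\infty<b\}$ and $B_F=\sum|c_{\mathbf k}|(4b)^{|\mathbf k|}$.

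Pick $\mathbf k$ with probability $|c_{\mathbf k}|(4b)^{|\mathbf k|}/B_F$. Estimate each factor of $(z-z_0)^{\mathbf k}$ independently by Lemma 12, and divide each estimate by $4b$. Return their product times $B_F\operatorname{sign}(c_{\mathbf k})$. This is unbiased and bounded by $B_F$.

Reading more than $Ck$ inputs requires either $|\mathbf k|>k$, or that the first $k$ calls read more than $Ck$ inputs. Both events have probability exponentially small in $k$. ∎

**Proof of Lemma 2.** Use the flips as the steps of a walk started at $0$. Put $H=\lceil2/r\rceil$ and $\varrho=(1-\mu)/(1+\mu)$. A *run* continues until the walk reaches $\pm H$. Its exit sign has mean
$$\bar\mu=\frac{1-\varrho^H}{1+\varrho^H}\ge\tanh2>0.96 .$$
Reflecting a path that ends at $H$ multiplies its probability by $\varrho^H$. So the exit sign is independent of the duration $\tau_1$.

First walk until the return to $0$ or the arrival at $\pm H$, which takes time $\tau_0$. By the gambler's ruin formula, $\pm H$ is reached with probability $q=\mu/\bar\mu$. If it is not reached, output $0$. Otherwise apply Lemma 12, with $b=0.04$, to the exit signs of fresh runs minus one. Output $1$ with probability $1+\bar W\in[0,1]$. The overall success probability is $q\bar\mu=\mu$.

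Wald's identity gives $\mathbb E\tau_0=H$ and $\mathbb E\tau_1=H/q$. It also bounds the mean remaining time from any position by $2H/\mu\le H^2$. By Markov's inequality and the Markov property, the remaining time has exponential moment at most $2$ at every $u\le c/H^2$. Since $e^{u\tau_i}-1\le u\sum_{k<\tau_i}e^{u(\tau_i-k)}$, we get $\mathbb Ee^{u\tau_i}\le1+2u\mathbb E\tau_i$.

The number of runs has an exponential tail and is independent of their durations. Also $uH/q\le uH^2$ is small. So the second stage has exponential moment at most $1+CuH/q$. Altogether,
$$\mathbb Ee^{u\tau}\le1+2uH+(q+2uH)\,CuH/q\le1+C'uH.\qquad∎$$

## B Charts and Local Flips

**Proof of Lemma 3.** Let $Q(d,j)$ be the mass of $O_j$ in cell $d$. The laws of one and two cells are $z_1=Q\pi$ and $z_{21}=QT\operatorname{diag}(\pi)Q^\top$.

For large $D$, averaging over cells changes $P_{21}$ by at most $\sigma/2$ in $L^2$. Weyl's inequality then gives $\sigma_m(z_{21})\ge\sigma/(2D)$. The discrete HMMs $(\pi,T,Q)$ with this property form a compact set. Let $\mathcal Z$ be its image.

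Fix $z_0\in\mathcal Z$, and let $U$ be the emission matrix of a preimage. Define the following linear functions of $z$:
$$Y_d=U^\top\big[\mathbb P(Z(x_3)=i,\,Z(x_2)=d,\,Z(x_1)=i')\big]_{i,i'}\,U,\qquad Y=\sum_dY_d .$$
For an HMM, $Y_d=S\operatorname{diag}(Q(d,\cdot))\,T\operatorname{diag}(\pi)Q^\top U$ with $S=U^\top QT$. So $Y$ is invertible near $z_0$, and for HMMs there,
$$M_d:=Y_dY^{-1}=S\operatorname{diag}(Q(d,\cdot))S^{-1}.$$

The columns of $U$ are distinct, so some fixed linear combination of the $M_d$ has simple real eigenvalues at $z_0$. Its spectral projectors $E_j(z)$ are real analytic nearby. Up to relabelling, $Q(d,j)=\operatorname{tr}(E_jM_d)$. The required maps are
$$\pi=(U^\top Q)^{-1}U^\top z_1,\qquad T=(U^\top Q)^{-1}U^\top z_{21}U\,(\operatorname{diag}(\pi)Q^\top U)^{-1},$$
and $\Gamma=(U^\top QT\operatorname{diag}(\pi))^{-1}U^\top$. The last formula holds because $f_d=\sum_j(QT)(d,j)\pi_jO_j$. ∎

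**Proof of Lemma 4.** Keep each triple $X$ of the packet with $Z(X_2)=d$ with probability $2c_0|I|\,|\mathcal K_\ell(x,X_1)|$. Label it by the sign of the kernel. The two counts are independent Poisson variables, and their means satisfy $\lambda_+-\lambda_-=2c_0\Pi_\ell f_d(x)$. For small $c_0$, both means are at most $\log2$.

Toss a fair sign, and return it if no kept triple has the opposite label. Otherwise discard. The values $\pm1$ are returned with probabilities $e^{-\lambda_\mp}/2$. Their sum is at least $1/2$, and the conditional mean is $\tanh((\lambda_+-\lambda_-)/2)$. ∎

## C Analysis of the Sampling Algorithm

**Proof of Lemma 11.** All expectations are under $\mathbb Q$, where the sources have exactly the means that Lemma 1 requires.

*Demand.* Call each use of a packet, or of the fair flip, an *attempt*. Generate discards by comparing fresh uniforms with the discard probabilities. The number of attempts for one returned flip is then at most an independent geometric variable of mean $2$. Charge this variable to the level-0 interval containing $x$. Let $X_b$ be the total charge to interval $b$.

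The *cost* of a proposal is its charge plus its number of fresh triples. Each flip fed to Lemma 2 takes either value with probability at least $1/4$. Given these values, the costs of the flips are independent and still have bounded exponential moments. By Jensen's inequality, each has moment generating function at most $e^{Cu}$ for small $u$. Fix $u=c\bar\rho^2$. Lemma 2 then gives, for every proposal,
$$\mathbb Ee^{u\cdot\text{cost}}\le1+Cu/\bar\rho .$$

Now count only charges to a set $\mathcal B$ of level-0 intervals. A uniform proposal has exponential moment at most $1+y$, where $y=Cu|\mathcal B|/(\bar\rho n)$. Let $p\ge1/(mB)$ be the part of this moment contributed by acceptance. Summing over the number of rejections, one draw has moment at most $p/(p-y)\le1+Cy$, provided $c$ is small. Multiplying over the draws gives
$$\mathbb E\exp\Big(u\sum_{b\in\mathcal B}X_b\Big)\le e^{C_1\lambda|\mathcal B|},\qquad\lambda:=t\bar\rho/n\le1. \tag{2}$$
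The same computation bounds the number $\tau$ of fresh triples:
$$\mathbb Ee^{u\tau}\le e^{Ct\bar\rho}. \tag{3}$$

*Overflow.* Let $V_I$ count the attempts that reach an interval $I$ and find it empty. At level 0, $V_b\le(X_b-q_0)_+$. If $I$ has level $\ell$ and halves $I',I''$, then $V_I=(V_{I'}+V_{I''}-q_\ell)_+$. So $Y_I=e^{uV_I}-1$ satisfies
$$Y_b\le e^{-uq_0}(e^{uX_b}-1),\qquad Y_I\le e^{-uq_\ell}(Y_{I'}+Y_{I''}+Y_{I'}Y_{I''}).$$

Unrolling bounds $Y_I$ by a multilinear polynomial in the variables $e^{uX_b}-1$, with nonnegative coefficients and no constant term. By (2), the monomial indexed by $\mathcal B$ has mean at most $e^{C_1\lambda|\mathcal B|}-1\le\lambda e^{C_1|\mathcal B|}$. Hence $\mathbb EY_I\le\lambda y_\ell$, where
$$y_0=e^{C_1-uq_0},\qquad y_\ell=e^{-uq_\ell}(2y_{\ell-1}+y_{\ell-1}^2).$$

Choose the stocks so that $uq_\ell\ge(C_1+2+2\beta)(\ell+1)$. By induction, $y_\ell\le4^{-\beta(\ell+1)}$. The expected number of attempts served above level $\ell$ is therefore at most
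$$\frac n{2^\ell}\cdot\frac{\lambda y_\ell}u\le\frac{Ct}{\bar\rho}\,2^{-\ell}4^{-\beta(\ell+1)}.$$

*Comparison.* Regard the fair flip as level $J+1$. By (1), a flip returned at level $\ell+1$ contributes at most $C(2^{\ell+1}/n)^{2\beta}$ to the Kullback–Leibler divergence. Level 0 contributes nothing. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C(t/\bar\rho)n^{-2\beta}.$$

Let $E$ be the event that some attempt passes level 0. By (2),
$$\mathbb Q(E)\le\sum_b\frac{\mathbb E(e^{uX_b}-1)}{e^{uq_0}-1}\le Ct\bar\rho .$$
The two laws agree until $E$ occurs, so they coincide off $E$. Pinsker's inequality, applied conditionally on $E$, gives $\|\mathbb P-\mathbb Q\|_1^2\le2\,\mathbb Q(E)\,\mathrm{KL}(\mathbb Q\|\mathbb P)$. ∎

**Proof of Theorem 5(a).** Put $\zeta=\min\{t,\sqrt{t/\bar\rho}\}\,n^{-\beta}$, so that $\zeta\le\sqrt2C_*^{-\beta}\epsilon$.

Under $\mathbb Q$, the output follows exactly the HMM whose parameters are the normalised weights. Adding $\alpha$ to $\pi,T,O$ and normalising changes $p_\theta^t$ by at most $4mt\alpha=\epsilon/8$.

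Next replace $O_j$ by $\Pi_0O_j$, which also has integral one. This changes each emission by $Cn^{-\beta}$ in $L^1$ and by $Cn^{-2\beta}/\bar\rho$ in $\chi^2$. Condition on the hidden path, and use subadditivity or Pinsker's inequality. The law of the sequence changes by at most $C\zeta$. Lemma 11 adds another $C\zeta$. Choose $C_*$ so that these two terms total at most $\epsilon/4$.

With suitable constants, each of the following fails with probability at most $\epsilon/16$.

- The chosen chart contains $z(\theta)$. This follows from Hoeffding's inequality, since the finite cover has a positive Lebesgue number.
- The packets use $O(n/\bar\rho^2+\log(1/\epsilon))$ triples. Their number is Poisson with mean $\sum_\ell q_\ell n2^{-\ell}=O(n/\bar\rho^2)$.
- Under $\mathbb Q$, the run uses $O(t/\bar\rho+\bar\rho^{-2}\log(1/\epsilon))$ fresh triples. This follows from (3).

The total $L^1$ error is below $\epsilon$. Finally, $\log(1/\epsilon)\le C\nu$ and $n\le C(\nu+t\bar\rho)$, which gives the stated budget. ∎

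**Proof of Proposition 7.** Choose a chart from $N/2$ triples. This fails with probability at most $Ce^{-cN}$.

For each time $s\le t$, use Lemma 1 and fresh triples to form independent bounded unbiased estimates of the entries of $\pi,T,\Gamma$. One more triple $X$ gives $\hat O_j=\hat\Gamma_{j,Z(X_2)}\mathcal K_0(\cdot,X_1)$. It has mean $\Pi_0O_j$ and $L^1$ norm at most $C$, for any resolution $n$.

Insert these estimates into the sum over hidden paths that defines $p_\theta^t$. The result has $L^1$ norm at most $C^t$. On a correct chart, its mean is the same sum with $\Pi_0O_j$ in place of $O_j$. This tends to $p_\theta^t$ uniformly over $\Theta_0$ as $n\to\infty$.

Return zero if more than $N/2$ further triples are needed, which on a correct chart has probability at most $C^te^{-cN}$. For large $n$, the bias is at most $\epsilon/2+C^te^{-cN}$. ∎

## D Proofs of the Lower Bounds

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. The *bump* of an interval is $\psi$ rescaled to it. The *core* of an interval is its middle third.

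### D.1 Construction of Hard Families

**Proof of Lemma 9(a).** In a triple from $\theta^0$, consider the posterior probability of $h_s=1$ given the other two observations. Let $q^*$ be its maximum over $s\le3$ and over those observations. By continuity and positivity, it is attained at some position $s_*$ and some pair $y$. Every state has positive posterior probability there.

Given $y$ and $h_{s_*}=j$, the law of $h_4$ is the $j$th column of a product of copies of $T$ and positive diagonal matrices. That product is invertible. So the $m$ corresponding densities of $x_4$ are linearly independent.

It follows that $\mathbb P(h_{s_*}=1\mid y,x_4)$ is not constant in $x_4$. Its mean is $q^*$. So for some $\gamma>0$, the posterior given three observations exceeds $q^*+2\gamma$ on a product of short intervals $A_s$.

Choose $R$ disjoint from these intervals, and put
$$v_j=\mathbf 1\{j=1\}-q^*-\gamma .$$
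The expectation in (H4) is at least $\gamma\,\mathbb P(\mathcal A)>0$. Under $\theta^0$, every triple satisfies $\sum_jw_jv_j\le-\gamma\sum_jw_j$. This margin is uniform, so (H2) holds for all members once $r$ is small. Taking $r$ small and then $K\ge\max(1/r,1/\eta)$ large gives the remaining conditions. ∎

**Proof of Lemma 9(b).** Cut $[0,1]$ into equal intervals $J_1,\dots,J_m$, with bumps $\chi_j$. Let $g_j$ be the density proportional to $1-\chi_j$ for $j\le4$, and to $1-\chi_4-\chi_j$ for $j\ge5$. The normalising factors lie in $[1,2]$, and the $g_j$ are linearly independent. Take $\pi$ uniform and
$$T=(1-mr)I+r\mathbf 1\mathbf 1^\top,\qquad O_j^0=(1-2r)g_j+2r,\qquad v=(\tfrac1{144},-1,\dots,-1).$$
Let $s_*=4$, let $R$ be the core of $J_1$, and let $A_s$ be the core of $J_{s+1}$.

All members have floor $r$ and bounded Hölder norms. As $r\to0$, their $P_{21}$ tends to $m^{-1}\sum_jg_j\otimes g_j$, which has rank $m$. So they lie in $\Theta_r$. Each $O_j^0$ is constant on $R$, and (H1) holds.

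For (H2), all emissions are at most $3$, so $w_1\le9/m$. The other two observations miss $J_j$ for some $j\in\{2,3,4\}$. For small $r$, we have $T(j,j)\ge1/2$ and $O_j\ge1/2$ outside $J_j$. The constant path at $j$ then gives $w_j\ge1/(16m)$. Hence $\sum_iw_iv_i\le0$, and the density is at least $1/(32m)$ when $x_s\in R$.

The hidden state changes within four steps with probability at most $3mr$. A constant path at $j\ge2$ produces $\mathcal A$ with probability at most $2r$. The constant path at $1$ produces $\mathcal A$ with probability at least $c$, and $x_4\in R$ with probability at most $2r$. These facts give (H3) and, for small $r$, (H4). ∎

### D.2 Proof of Lemma 10

**Marks.** Cut a sequence into $\lfloor t/4\rfloor\ge t/8$ blocks of length four. Mark a block if it satisfies $\mathcal A$ and its observation at position $s_*$ lies in $R$. Let $y_1,\dots,y_M$ be these observations.

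For a true sequence, let $j_l$ be the hidden state that emitted $y_l$. Let $\mathcal F$ record the hidden path and the set of marked blocks. The law of $\mathcal F$ does not depend on $a\xi$. Given $\mathcal F$, the $y_l$ are independent, with densities on $R$
$$\frac{O_{j_l}^0(y)\,\big(1+e_l(y)\xi(y)\big)}{\int_RO_{j_l}^0},\qquad e_l(y)=\frac{av_{j_l}}{O_{j_l}^0(y)},\qquad|e_l|\le\delta:=\frac a{2r}. \tag{4}$$
By (H1), these densities are at most $C$. By (H3), $\mathbb EM\le C\kappa$ and $\mathbb EM^2\le C\kappa(1+\kappa)$.

Put $\Lambda=\sum_lv_{j_l}/\int_RO_{j_l}^0$. Stationarity and (H4) give $\mathbb E\Lambda\ge t/(8K)$. Also $|\Lambda|\le CM/r$, so $\mathbb E[|\Lambda|;M>k]\le Ct(1+\kappa)/k$. Fix $k=\lceil C_1(1+\kappa)\rceil$ with $C_1$ so large that
$$\mathbb E[\Lambda;\,M\le k]\ge t/(16K). \tag{5}$$

**Part (A).** Among combinations of $m+2$ fixed disjoint bumps in $R$, choose $\xi$ orthogonal to $1,O_1^0,\dots,O_m^0$, with $\|\xi\|_\infty=1$. Then $\int\xi^2\ge c$ and $\|\xi\|_\beta\le C$. Compare the members given by $\pm\xi$, with $a=c'r/\sqrt\kappa$ and $c'$ small.

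For $S=\sum_l\xi(y_l)$, formula (4) gives
$$\mathbb E_+S-\mathbb E_-S=2a\,\mathbb E\Lambda\int\xi^2\ge c\sqrt\kappa,\qquad\mathbb E_\pm S^2\le\mathbb EM+\delta^2\mathbb EM^2\le C\kappa .$$
By Cauchy–Schwarz, the two laws of the sequence are at $L^1$ distance at least $c$.

The two triple densities differ by at most $Ca$, and only where both are at least $1/K$. So their divergence is at most $Ca^2$. Data processing and Pinsker's inequality give $c\le2\epsilon+C\sqrt{Na^2}$. Thus $N\ge c/a^2\ge ct/r$.

**A cube of perturbations.** For (B) and (C), cut the left half of $R$ into $n=\lfloor ca^{-1/\beta}\rfloor$ equal bins, with bumps $\psi_i$. Let $\psi_0$ be the bump of the right half. For small $c$, each function
$$\xi_\omega=\sum_{i=1}^n\omega_i(\psi_i-\psi_0/n),\qquad\omega\in[-1,1]^n,$$
defines a member. The cores of the bins have total length $|R|/6$. Put $\lambda=N/n$.

Let $\ell(\omega)$ be the log-density of one triple, and let $\mathbf 1_i$ indicate that one of its coordinates lies in bin $i$. The density is multi-affine in the three values $\xi(x_s)$. By (H1) and (H2), its first derivatives in these values lie in $[-Ca,0]$, and its second derivatives are $O(a^2)$. Therefore
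$$\partial_i\ell\le\frac{Ca}n,\qquad|\partial_i\ell|\le Ca\Big(\mathbf 1_i+\frac1n\Big),\qquad|\partial_i^2\ell|\le Ca^2\Big(\mathbf 1_i+\frac1n\Big),\qquad\mathbb E\mathbf 1_i\le\frac Cn. \tag{6}$$

Below, $\mathbb E$ refers to a true sequence and $\tilde{\mathbb E}$ to the sampler's output. Both include an average over $\omega$.

**Part (B).** Let $\omega$ be uniform on $\{\pm1\}^n$, and set $a=C_2\epsilon\sqrt k/t$. We choose constants in this order: $W$ and $c_3\le1/2$, then $C_2$, then $C_0$, then $\epsilon_0$.

Since $2\delta\sqrt k=C_2\epsilon k/\kappa$, the last two choices ensure $2\delta\sqrt k\le1$. They also make $n$ as large as we wish. If $k>c_3n$, then $\kappa\ge\max(1,cn)$, and (A) gives $N\ge cn/r^2$, which implies (B). So assume $k\le c_3n$.

*The test.* If $M\le k$, let $I$ be the set of bins that contain exactly one $y_l$, lying in the core. If $M>k$, let $I$ be empty. With $\phi(x)=(1-|x|/W)_+$, define
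$$S=\frac1{\sqrt k}\sum_{i\in I}\omega_i,\qquad S_i=S-\frac{\omega_i}{\sqrt k},\qquad G=\frac1{\sqrt k}\sum_{i\in I}\omega_i\phi(S_i).$$
For $W\ge2$ we have $|G|\le|S|\phi(S)+1/W\le W$. Hence $|\mathbb EG-\tilde{\mathbb E}G|\le W\epsilon$.

*A true sequence.* Let $b_i=\mathbb E[\omega_i\mid\mathcal F,y_{1:M},\omega_{-i}]$. Suppose that $i\in I$ contains $y_l$. By (4), this observation contributes $2\operatorname{artanh}e_l(y_l)$ to the log-odds of $\omega_i$. Each other observation contributes at most $4\delta/n$ in absolute value, through $\psi_0$. So
$$|b_i-e_l(y_l)|\le2\delta k/n,\qquad|b_i|\le2\delta .$$

Since $S^2=|I|/k+k^{-1/2}\sum_{i\in I}\omega_iS_i$, it follows that
$$\mathbb E[S^2\mid\mathcal F]\le1+2\delta\sqrt k\,\big(\mathbb E[|S|\mid\mathcal F]+1\big).$$
Thus $\mathbb E[|S|\mid\mathcal F]\le2$.

Now $\sqrt k\,\mathbb E[G\mid\mathcal F]=\mathbb E[\sum_{i\in I}b_i\phi(S_i)\mid\mathcal F]$. On $\{M\le k\}$, we make three changes to the right side.

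- Replace $\phi(S_i)$ by $1$. The error is at most $6\delta M/W$.
- Replace $b_i$ by $e_l(y_l)$. The error is at most $2\delta Mk/n$.
- Include the $y_l$ that lie in a core but share their bin. The error is at most $C\delta Mk/n$.

What remains is $\mathbb E[\sum_le_l(y_l)\mathbf 1\{y_l\in\text{a core}\}\mid\mathcal F]$. Since $\xi_\omega$ has mean zero, this equals $a\Lambda|R|/6$. Use (5) and $\delta\,\mathbb EM\le Cat$. For $W$ large and $c_3$ small,
$$\mathbb EG\ge c_4at/\sqrt k=c_4C_2\epsilon,$$
where $c_4$ does not depend on $C_2$. Taking $C_2=2W/c_4$ gives
$$\sqrt k\,\tilde{\mathbb E}G\ge c_4at/2. \tag{7}$$

*The sampler.* Let $\Delta_i$ be the log-likelihood ratio of the $N$ triples for $\omega_i=1$ against $\omega_i=-1$, with $\omega_{-i}$ fixed. Given the triples, the output is independent of $\omega$. Therefore
$$\sqrt k\,\tilde{\mathbb E}G=\tilde{\mathbb E}\sum_{i\in I}\phi(S_i)\tanh(\Delta_i/2).$$
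Also $\tilde{\mathbb E}|I|\le\mathbb EM+k\epsilon\le C\kappa$.

Suppose that $\max_i\Delta_i\le\Delta$, for some $\Delta\ge0$, outside an event of probability at most $c_4at/(4k)$. Then (7) forces $C\kappa\Delta\ge c_4at/4$, that is,
$$\Delta\ge ca/r. \tag{8}$$
By the first inequality in (6), $\Delta_i\le Ca\lambda$ always. So $\lambda\ge c/r$.

It remains to show that $\lambda\ge c/(r^2u)$. Here $u=C\log(t/\epsilon)\ge1$ is chosen so that $ne^{-u}\le c_4at/(4k)$. If $\lambda\le u$, the claim follows from $\lambda^2\ge c/r^2$. If $a^2\lambda\ge1$, it follows from $a\le r$.

Otherwise, fix $\omega$. By (6), $\Delta_i$ is a sum of $N$ independent terms bounded by $Ca$, each with second moment at most $Ca^2/n$. Each term is a bounded log-likelihood ratio, so its mean is at most a constant times its second moment. Bernstein's inequality gives, with probability at least $1-e^{-u}$,
$$\Delta_i\le C(a^2\lambda+a\sqrt{\lambda u}+au)\le Ca\sqrt{\lambda u}.$$
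A union bound and (8) prove the claim. Since $N=\lambda n$, (B) follows.

**Part (C).** Here $\kappa=C_0\epsilon\le1$, so $k$ is bounded independently of $C_0$. Take $a=r$, and let $\omega$ be uniform on $\{-1,0,1\}^n$.

Let $M_i$ be the number of $y_l$ in the core of bin $i$ if $M\le k$, and zero otherwise. For $b\in\{-1,0,1\}$, put
$$F_b=\mathbb E\sum_iM_i\mathbf 1\{\omega_i=b\},$$
and define $\tilde F_b$ in the same way for the sampler.

By (4), $F_b=F_0+bF'$, where $F'=\frac{a|R|}{18}\mathbb E[\Lambda;M\le k]$. By (5) and (H1),
$$c\kappa\le F'\le F_0/2\le C\kappa .$$
So all three $F_b$ have order $\kappa$, and $F_{-1}F_1\le(1-c)F_0^2$. Moreover, $|\tilde F_b-F_b|\le k\epsilon=k\kappa/C_0$. For $C_0$ large, this gives
$$\tilde F_0\ge(1+c_5)\sqrt{\tilde F_{-1}\tilde F_1}+c_5\kappa. \tag{9}$$

Let $P_i(b)$ be the probability of $\omega_i=b$ given the triples and $\omega_{-i}$. Then $\tilde F_b=\tilde{\mathbb E}\sum_iM_iP_i(b)$. If $N_i$ triples meet bin $i$, the bound on $\partial_i^2\ell$ in (6) gives
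$$P_i(0)\le e^{Cr^2(N_i+\lambda)}\sqrt{P_i(-1)P_i(1)}.$$

By Chernoff's bound, $\max_iN_i\le C(\lambda+u)$ outside an event of probability $ne^{-u}$. Since $\kappa\ge4r$, we can take $u=C\log(1/r)$ with $kne^{-u}<c_5\kappa$. Cauchy–Schwarz then gives
$$\tilde F_0<e^{Cr^2(\lambda+u)}\sqrt{\tilde F_{-1}\tilde F_1}+c_5\kappa .$$

Comparison with (9) yields $r^2(\lambda+u)\ge c$. Since $r\le C_0\epsilon_0$, the term $r^2u$ is negligible for small $\epsilon_0$. Hence $N=\lambda n\ge cr^{-2-1/\beta}$. ∎

### D.3 Proofs of the Theorems

**Proof of Theorem 5(b) and (c).** Apply Lemmas 9(b) and 10 with $r=\max(\rho,C_0\epsilon/t)$. Then $r\asymp\bar\rho$, and the family lies in $\Theta_\rho$.

Part (B) gives the second term in (b). If $\kappa\ge1$, part (A) gives the first. If $\kappa<1$, then $t/r\le r^{-2}$ and $\nu\ge c\log(t/\epsilon)$, so the first term is at most a constant times the second.

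If $\rho\le\epsilon/t$, then $r=C_0\epsilon/t$, and (C) gives the lower bound in (c). The upper bound in (c) follows from (a). ∎

**Proof of Theorem 6.** For small $\eta$, the neighbourhood $\mathcal N$ lies in some $\Theta_\rho$ with fixed $\rho>0$. So Theorem 5(a) gives the upper bound.

Lemma 9(a) gives a hard family in $\mathcal N$ with fixed $r$, $K$, $\pi$ and $T$. For small $\epsilon$ we have $tr\ge C_0\epsilon$. Lemma 10(B) then gives $N^*\ge c(t/\epsilon^2)^{1/(2\beta)}$. Lemma 10(A) gives $N^*\ge ct$ when $t\ge1/r$. For the remaining bounded values of $t$, this follows from the previous bound. ∎
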